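# Logarithmic Transfer Bounds for Krylov Subspace-Preserving Graph Coarsening

Claude

*Autonomous unpublished manuscript*

## Abstract

A polynomial filter of degree at most $K$ evaluated on a coarse graph cannot reproduce the variation of the propagated features inside a supernode. Recent work shows that this unavoidable residual determines the squared worst-case transfer error within a factor of $K+1$, which yields a $\sqrt{K+1}$-approximation of the best coarsening. We reduce both factors exponentially. The factor $K+1$ has the right order when signals are averaged over supernodes, so we replace averaging by another restriction operator, built from the graph and the partition without looking at the features. For every symmetric propagation operator of norm at most one, every partition and all features, the factor becomes $O(\log^2K)$, and the approximation ratio becomes $O(\log K)$. For a larger class of filters, which act on the concatenation of all hops, a $k$-means objective determines the squared transfer error within $O(\log K)$, and we prove that no feature-independent construction does better. For that class, any constant-factor $k$-means algorithm gives an $O(\sqrt{\log K})$-approximation of the best partition and coarse operator.

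## 1 Introduction

Graph neural networks (GNNs) can be trained at lower cost on a graph whose nodes have been merged into supernodes (Loukas, 2019; Huang et al., 2021). This helps only if a model behaves similarly on the two graphs. For polynomial filters of degree at most $K$ in a propagation operator $S$, the question is how well the coarse graph reproduces the trajectory $X,SX,\dots,S^KX$ of the features. The partition alone forces part of the error, since a lifted coarse signal is constant on supernodes. The rest accumulates during propagation on the coarse graph.

Anonymous (2027, Theorem 1) compares these two parts. With the averaged coarse operator of Joly & Keriven (2024), the squared worst-case transfer error is at most $K+1$ times the largest squared projection residual of the trajectory. Moreover, an exact $k$-means minimizer on the trajectory is within $\sqrt{K+1}$ of the best coarsening. To our knowledge, these are the best available bounds for arbitrary features and partitions. The same theorem shows that the residual is a lower bound under every coarse operator, but leaves open how closely that bound can be approached.

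Other guarantees concern different quantities. Joly & Keriven (2024) and Joly et al. (2026) bound the propagation error on an invariant subspace by the restricted spectral approximation constant. Joly et al. (2025) observe that the restriction operator need not be the pseudoinverse of the lifting, and they use this freedom to reduce that constant. Appendix A discusses related work in model reduction.

We use the freedom identified by Joly et al. (2025) to control the accumulation of error over hops. The partition and the lifting stay as they are, and the coarse operator keeps the form "lift, propagate, restrict". Our contributions are the following:

- We construct a feature-independent restriction that lowers the factor $K+1$ to $O(\log^2K)$, and to $O(\log K)$ when the residual is bounded away from zero. For filters on concatenated hops the factor is always $O(\log K)$ (Sections 3.1 and 3.3).
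- We lower the approximation ratio from $\sqrt{K+1}$ to $O(\log K)$, and to $O(\sqrt{\log K})$ for filters on concatenated hops. Both ratios hold against a stronger benchmark, in which the coarse operator is also optimized (Section 3.2).
- We show that averaging loses a factor $\Omega(K)$ and that every feature-independent construction loses $\Omega(\log K)$ (Section 3.4).

## 2 Technical Background

### 2.1 Graph notation

The graph has $n$ nodes and features $X\in\mathbb R^{n\times d}$ with $\|X\|_F=1$. As in Anonymous (2027, Section 2.1), the propagation operator $S$ is symmetric with $\|S\|_2\le1$. An example is the GCN operator, the symmetrically normalized adjacency matrix with self-loops. Throughout, $K\ge1$, $\log$ is the natural logarithm, and $C$ is an absolute constant that may change between occurrences.

### 2.2 Graph coarsening

A *coarsening* $\pi$ partitions the nodes into $k<n$ supernodes. Its indicator matrix $P\in\{0,1\}^{n\times k}$ lifts coarse signals, and $R=(P^\top P)^{-1}P^\top$ averages over supernodes. Let $\mathcal U=\operatorname{range}(P)$, let $\Pi=PR$ be the orthogonal projector onto $\mathcal U$, and let $\Pi^\perp=I-\Pi$.

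**Definition 1.** A *coarse model* on $\pi$ is a pair $(S',R')\in\mathbb R^{k\times k}\times\mathbb R^{k\times n}$. Its error at hop $\ell$ is
$$e_\ell:=S^\ell X-P(S')^\ell R'X.$$
The *averaged model* is $(RSP,R)$.

### 2.3 Polynomial filters and the transfer error

A polynomial filter outputs $\sum_{\ell=0}^KS^\ell XW_\ell$. Its transfer error is $\|\sum_{\ell=0}^Ke_\ell W_\ell\|_F$.

**Definition 2.** Let $\mathcal E^\star(\pi;S',R')$ be the supremum of the transfer error over $W_\ell\in\mathbb R^{d\times d}$ with $\sum_\ell\|W_\ell\|_2\le1$. Let $\mathcal F^\star(\pi;S',R')$ be the supremum over coefficients of any output width whose vertical stack $[W_0;\dots;W_K]$ has spectral norm at most $1$.

For the averaged model, $\mathcal E^\star$ is the Krylov approximation constant of Anonymous (2027). The second class contains the first, and consists of the norm-bounded linear layers on $[X,SX,\dots,S^KX]$. We compare both errors with quantities that do not involve the coarse model:
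$$\delta_\ell(\pi):=\|\Pi^\perp S^\ell X\|_F,\qquad \Delta(\pi):=\max_{0\le\ell\le K}\delta_\ell(\pi),\qquad \mathcal E(\pi):=\sum_{\ell=0}^K\delta_\ell(\pi)^2 .$$
Here $\mathcal E(\pi)$ is the $k$-means cost of $\pi$ on the rows of $[X,SX,\dots,S^KX]$.

**Proposition 1.** *For every coarse model,*
$$\mathcal E^\star=\max_{0\le\ell\le K}\|e_\ell\|_F\ge\Delta(\pi),\qquad (\mathcal F^\star)^2=\sum_{\ell=0}^K\|e_\ell\|_F^2\ge\mathcal E(\pi).$$

The first statement is due to Anonymous (2027), whose Theorem 1 adds that $(\mathcal E^\star)^2\le\mathcal E(\pi)$ for the averaged model. That model therefore satisfies
$$(\mathcal E^\star)^2\le(K+1)\,\Delta(\pi)^2,\qquad(\mathcal F^\star)^2\le(K+1)\,\mathcal E(\pi).\tag{1}$$

## 3 Methodology

Section 3.1 states the bounds that replace Equation (1), and Section 3.2 applies them to the choice of the partition. Section 3.3 constructs the restriction, and Section 3.4 gives lower bounds. The proofs are in Appendix B.

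### 3.1 Transfer bounds

For $0<\eta\le1$, let $\Lambda(\eta):=\lceil\log_2(2/\eta)\rceil$, and let $\Lambda(0):=\infty$.

**Theorem 1.** *Let $S=S^\top$ and $\|S\|_2\le1$. For every coarsening $\pi$ there is a matrix $R_\pi$ with $R_\pi P=I_k$, depending only on $S$, $\pi$ and $K$, such that $S_\pi:=R_\pi SP$ is diagonalizable with eigenvalues in $[-1,1]$ and the following hold for all features $X$.*

(i) *With $\Delta=\Delta(\pi)$,*
$$\Delta^2\le\mathcal E^\star(\pi;S_\pi,R_\pi)^2\le C\log(2K)\,\log\big(2\min\{K,\Lambda(\Delta)\}\big)\,\Delta^2.\tag{2}$$
*The same bounds hold for the model $(S_\pi,R)$, which keeps the averaged features.*

(ii) $\mathcal E(\pi)\le\mathcal F^\star(\pi;S_\pi,R_\pi)^2\le C\log(2K)\,\mathcal E(\pi)$.

(iii) $\mathcal E^\star(\pi;S_\pi,R_\pi)^2\le C\,\mathcal E(\pi)$.

Part (i) replaces the first factor in Equation (1) by $O(\log^2K)$ in all cases. Its second logarithm grows at most like $\log\log(1/\Delta)$, so the factor is $O(\log K)$ when $\Delta$ is bounded away from zero. Part (ii) replaces the second factor by $O(\log K)$. Part (iii) shows that the earlier upper bound is retained up to a constant. None of the bounds has an additive term or uses a residual beyond hop $K$. Their proofs use only that $P$ has full column rank, so they apply to reduction onto any subspace.

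### 3.2 Merge criterion

Theorem 1 allows the partition to be chosen without forming a coarse operator. The criterion for $\mathcal F^\star$ is $\mathcal E$, and the criterion for $\mathcal E^\star$ is $\Delta$. To replace the latter by a single $k$-means cost, we scale hop $\ell$ by $(\ell+1)^{-1/2}$:
$$\mathcal H(\pi):=\frac1{\gamma_K}\sum_{\ell=0}^K\frac{\delta_\ell(\pi)^2}{\ell+1},\qquad\gamma_K:=\sum_{\ell=0}^K\frac1{\ell+1}.$$

**Proposition 2.** *If $\Delta=\Delta(\pi)>0$, then $\mathcal H(\pi)\le\Delta^2\le256\,\gamma_K\,\Lambda(\Delta)^2\,\mathcal H(\pi)$.*

Let $\mathrm{OPT}_{\mathcal E}$ and $\mathrm{OPT}_{\mathcal F}$ be the infima of $\mathcal E^\star$ and $\mathcal F^\star$ over all coarsenings into $k$ supernodes and all coarse models, including models tailored to $X$. In particular, $\mathrm{OPT}_{\mathcal E}$ is at most the benchmark of Anonymous (2027, Theorem 1(iii)), which allows only averaged models.

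**Corollary 1.** *Let $\pi$ be a coarsening into $k$ supernodes, equipped with $(S_\pi,R_\pi)$, and let $\tau\ge1$.*

(i) *If $\pi$ minimizes $\Delta^2$ within a factor $\tau$, then $\mathcal E^\star\le C\sqrt\tau\,\log(2K)\,\mathrm{OPT}_{\mathcal E}$.*

(ii) *If $\pi$ minimizes $\mathcal E$ within a factor $\tau$, then $\mathcal F^\star\le C\sqrt{\tau\log(2K)}\;\mathrm{OPT}_{\mathcal F}$.*

(iii) *If $\pi$ minimizes $\mathcal H$ within a factor $\tau$, then for every $\eta\in(0,1]$ with $\eta\ge\mathrm{OPT}_{\mathcal E}$,*
$$\mathcal E^\star\le C\sqrt\tau\,\log(2K)\,\Lambda(\eta)\sqrt{\log(2\Lambda(\eta))}\;\eta .$$

Parts (ii) and (iii) concern ordinary $k$-means problems, for which a constant $\tau$ is attainable in polynomial time (Ahmadian et al., 2017). We do not claim an efficient algorithm for the criterion in part (i).

### 3.3 Restriction operator

We first damp $S$ and map it to a positive definite matrix:
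$$\rho=\frac K{K+1},\qquad T=\rho S,\qquad L=(I-T)(I+T)^{-1}.$$
The spectrum of $L$ lies in $[1/\kappa,\kappa]$, where $\kappa=2K+1$. We cover this interval by geometric scales. Let $J=\lceil\log_4\kappa\rceil$ and $m=4J+2$, so that $m\le C\log(2K)$. For integers $|j|\le J$, let
$$t_j=4^j,\qquad\alpha_j=\frac1m+\frac{2^{-|j|}}6,\qquad\text{so that}\quad\sum_j\alpha_j\le1 .$$
Each scale receives an auxiliary vector $y_j\in\mathcal U^\perp$. On tuples $\xi=(w,(y_j)_{|j|\le J})$ with $w\in\mathbb R^n$, define the quadratic forms
$$\begin{aligned}\mathfrak a(\xi)&=w^\top Lw+\sum_j\alpha_jt_j\|\Pi^\perp w-y_j\|^2,\\ \mathfrak b(\xi)&=\|\Pi w\|^2-\|\Pi^\perp w\|^2-\sum_j\alpha_j\|y_j\|^2.\end{aligned}$$
We use the same letters for their bilinear forms. The form $\mathfrak a$ is positive definite, and $\mathfrak b$ has positive index exactly $k$. Simultaneous diagonalization and Sylvester's law of inertia give tuples $\xi_1,\dots,\xi_k$ and numbers $\mu_1,\dots,\mu_k>0$ with
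$$\mathfrak a(\xi_i,\cdot)=\mu_i\,\mathfrak b(\xi_i,\cdot),\qquad\mathfrak b(\xi_i,\xi_{i'})=\mathbf 1\{i=i'\}.\tag{3}$$
With $w_i$ the first component of $\xi_i$, we set
$$v_i=\frac{(I+L)w_i}{1+\mu_i},\qquad U=[v_1,\dots,v_k],\qquad R_\pi:=(U^\top P)^{-1}U^\top.\tag{4}$$
Lemma 2 shows that the inverse exists. The construction thus requires one symmetric generalized eigenproblem of order $O(n\log(2K))$.

In the proof, the propagation error is a convolution of the projection residuals with a matrix kernel. The variable $y_j$ controls this kernel at scale $t_j$, at a cost of $1/\alpha_j\le m$. This cost is the source of the factor $\log K$.

### 3.4 Lower bounds

**Theorem 2.**

(i) *For every $K\ge1$ there are an unweighted graph with GCN operator $S$, features $X$, and two coarsenings $\pi_1,\pi_2$ into two supernodes whose residuals $\delta_\ell$ all equal the same $\delta>0$, with the following property. Under the averaged model, $\pi_2$ has $\mathcal E^\star=\delta$, whereas $\pi_1$ has*
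$$(\mathcal E^\star)^2\ge\frac K{200}\,\delta^2,\qquad(\mathcal F^\star)^2\ge\frac K{400}\,\mathcal E(\pi_1).$$

(ii) *Let $K\ge16$ and $M=\lfloor\log_4K\rfloor-1$. There are a symmetric, entrywise nonnegative $S$ with $\|S\|_2\le1$ and a coarsening $\pi$ such that every coarse model has $(\mathcal E^\star)^2\ge\frac M{5000}\Delta(\pi)^2$ for some features, and $(\mathcal F^\star)^2\ge\frac M{24}\mathcal E(\pi)$ for some features. In both cases the error is nonzero.*

(iii) *For every $K\ge1$ there are a permutation matrix $S$ and a coarsening $\pi$ such that every coarse model has $(\mathcal F^\star)^2=K+1$ for some features with $\mathcal E(\pi)\le2$.*

Part (i) shows that the coarse operator has to change. Under averaging, no function of the residuals determines $(\mathcal E^\star)^2$ within a factor $o(K)$. Part (ii) shows that, among feature-independent models, Theorem 1(ii) is optimal and Theorem 1(i) is optimal up to its second logarithm. Part (iii) shows that Theorem 1 needs the symmetry of $S$, although Equation (1) does not.

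## 4 Conclusion

The linear dependence on the filter degree in earlier transfer bounds comes from averaging. Every partition admits a restriction under which the dependence is polylogarithmic, and for filters on concatenated hops the optimal feature-independent factor is $\Theta(\log K)$.

Two questions remain. First, for $(\mathcal E^\star)^2$ the worst-case factor lies between $\Omega(\log K)$ and $O(\log^2K)$, and we have not closed this gap. Second, $S_\pi$ is in general dense and signed, and is more expensive to compute than $RSP$. We do not know whether a sparse operator can satisfy similar bounds. The gain is also asymptotic in $K$: our constants give no numerical improvement at small degrees such as $K=3$.

## Appendix

## A Extended Background

Equation (4) is a Petrov–Galerkin projection, a standard device in model reduction (Beattie & Gugercin, 2014). The closest results and ideas are the following.

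- **Oblique projections.** Otto et al. (2021) optimize such projections numerically on sampled trajectories. Theorem 1 fixes the trial space and gives one projection with a guarantee for all initial data.
- **Compression of diffusions.** Fornace & Lindsey (2025) bound the Galerkin error of a symmetric semigroup by the error in approximating the inverse of its generator. That quantity does not depend on the residuals of a given signal.
- **Lanczos approximation.** Chen & Persson (2026) also compare a reduced computation with the best approximation in its trial space. There the trial space is the Krylov space of the signal, whereas here it is arbitrary.
- **Indefinite pencils.** Without the variables $y_j$, Equation (3) reads $Lw=\mu(\Pi-\Pi^\perp)w$. Such pencils underlie the matrix Wiener–Hopf factorization of Barlow et al. (1980), and the fact that their positive eigenvectors project to a basis is known as half-range completeness. The sign reversal also parallels the mirror-image conditions of $\mathcal H_2$-optimal reduction (Beattie & Gugercin, 2014). We add the multiscale variables and the quantitative estimates that they give.

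The proofs use Parseval's identity, Cauchy's coefficient estimate, and two further classical facts. The Fejér kernel $\sum_{|s|<N}(1-|s|/N)z^s$ is nonnegative and has mean $1$ on the unit circle. Markov's inequality states that a real polynomial $f$ of degree at most $r$ satisfies $\max|f'|\le(2r^2/b)\max|f|$ on an interval of length $b$. Its use on a grid in Lemma 4 follows Ehlich & Zeller (1964).

## B Proofs

**Notation.** Let $p_i=\Pi w_i$ and $q_i=\Pi^\perp w_i$. For $\mu>0$, define
$$b_j(\mu)=\frac{t_j}{\mu+t_j},\qquad g_j(\mu)=\frac{\sqrt{\mu t_j}}{\mu+t_j},\qquad\sigma(\mu)=\mu\Big(1+\sum_j\alpha_jb_j(\mu)\Big)\in[\mu,2\mu].$$
Given $c\in\mathbb C^k$ and a complex function $f$, write
$$p=\sum_ic_ip_i,\qquad q[f]=\sum_ic_if(\mu_i)q_i .$$
Finally, let $\psi(x)=x+1/x$.

### B.1 The transfer errors

*Proof of Proposition 1.* We have $\|\sum_\ell e_\ell W_\ell\|_F\le\sum_\ell\|e_\ell\|_F\|W_\ell\|_2$, and a single identity block attains $\max_\ell\|e_\ell\|_F$. For a stacked matrix $W$, we have $\|[e_0,\dots,e_K]W\|_F\le\|[e_0,\dots,e_K]\|_F\|W\|_2$, with equality at $W=I$. The lower bounds follow from $\Pi^\perp e_\ell=\Pi^\perp S^\ell X$. ∎

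### B.2 The restriction and its error kernel

**Lemma 1.** *The following hold for all $i$, $j$, $c$ and $f$.*

(i) $Lw_i=\mu_ip_i-\sigma(\mu_i)q_i$.

(ii) $\|p\|^2=\|c\|^2+\|q[1]\|^2+\sum_j\alpha_j\|q[b_j]\|^2$. *In particular, $p_1,\dots,p_k$ is a basis of $\mathcal U$.*

(iii) $\alpha_j\|q[f]\|^2\le\sum_i|c_i|^2|f(\mu_i)|^2/g_j(\mu_i)^2$.

(iv) $1/\kappa\le\mu_i\le\kappa$.

*Proof.* *Part (i).* Write $\xi_i=(w_i,(y_{ij})_j)$. Testing Equation (3) in the variable $y_j$ gives $t_j(q_i-y_{ij})=\mu_iy_{ij}$, so $y_{ij}=b_j(\mu_i)q_i$. Testing it in the variable $w$ gives
$$Lw_i+\sum_j\alpha_jt_j(q_i-y_{ij})=\mu_i(p_i-q_i).$$
Substituting $t_j(q_i-y_{ij})=\mu_ib_j(\mu_i)q_i$ proves the claim.

*Part (ii).* For real $c$, expand the identity $\mathfrak b(\sum_ic_i\xi_i)=\|c\|^2$ using $y_{ij}=b_j(\mu_i)q_i$. For complex $c$, add the identities for its real and imaginary parts.

*Part (iii).* For real $c'$, Equation (3) gives $\mathfrak a(\sum_ic_i'\mu_i^{-1/2}\xi_i)=\|c'\|^2$. All terms of $\mathfrak a$ are nonnegative, and $\sqrt{t_j/\mu_i}\,(q_i-y_{ij})=g_j(\mu_i)q_i$. Keeping only term $j$ yields
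$$\alpha_j\Big\|\sum_ic_i'g_j(\mu_i)q_i\Big\|^2\le\|c'\|^2 .$$
This extends to complex $c'$ as before. Take $c_i'=c_if(\mu_i)/g_j(\mu_i)$.

*Part (iv).* By (i), $w_i^\top Lw_i\le\mu_i\|p_i\|^2$. The spectral bounds on $L$ give
$$w_i^\top Lw_i\ge\frac{\|p_i\|^2}\kappa,\qquad w_i^\top Lw_i\ge\frac{\|Lw_i\|^2}\kappa\ge\frac{\mu_i^2\|p_i\|^2}\kappa .$$
The claim follows because $p_i\ne0$ by (ii). ∎

Define the scalar functions
$$a=\frac{1-\mu}{1+\mu},\qquad\theta=\frac{2(\mu+\sigma)}{(1+\mu)^2},\qquad h_0=\frac{\sigma-1}{1+\mu},\qquad h_s=\theta a^{s-1}\quad(s\ge1).$$
Let $B_s$ be the real $n\times n$ matrix for which $B_s^\top p_i=h_s(\mu_i)q_i$ for all $i$ and $B_s^\top$ vanishes on $\mathcal U^\perp$. Its range lies in $\mathcal U$, and $B_s^\top p=q[h_s]$.

**Lemma 2.** *The matrix $U^\top P$ is invertible, and $S_\pi$ is diagonalizable with eigenvalues in $[-1,1]$. For the model $(S_\pi,R_\pi)$ and any $X$, let $r_\ell=\Pi^\perp T^\ell X$ and $D_\ell=\rho^\ell\Pi e_\ell$. Then, for $0\le\ell\le K$,*
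$$D_\ell=\sum_{s=0}^\ell B_sr_{\ell-s},\qquad\|e_\ell\|_F^2\le\delta_\ell^2+9\|D_\ell\|_F^2.\tag{5}$$

*Proof.* Lemma 1(i) and the identity $T(I+L)=I-L$ give
$$v_i=p_i-h_0(\mu_i)q_i,\qquad Tv_i=a(\mu_i)p_i+\frac{1+\sigma(\mu_i)}{1+\mu_i}q_i=a(\mu_i)v_i+\theta(\mu_i)q_i.\tag{6}$$
Thus $U^\top P=[p_1,\dots,p_k]^\top P$, which is invertible by Lemma 1(ii). By Equation (4), $R_\pi P=I_k$ and $v_i^\top PR_\pi=v_i^\top$. Consequently,
$$v_i^\top PS_\pi=v_i^\top SP=\rho^{-1}a(\mu_i)\,v_i^\top P .$$
The rows of $U^\top P$ are therefore a basis of left eigenvectors of $S_\pi$. The eigenvalues lie in $[-1,1]$, since Lemma 1(iv) gives $|a(\mu_i)|\le(\kappa-1)/(\kappa+1)=\rho$.

Let $\widehat X_\ell=PS_\pi^\ell R_\pi X$, so that $\widehat X_0=PR_\pi X$ and $\widehat X_{\ell+1}=PR_\pi S\widehat X_\ell$. Then $v_i^\top e_0=0$ and $v_i^\top e_{\ell+1}=v_i^\top Se_\ell$. Since $\rho^\ell e_\ell=D_\ell+r_\ell$, Equation (6) gives
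$$\rho^{\ell+1}v_i^\top e_{\ell+1}=a(\mu_i)\,\rho^\ell v_i^\top e_\ell+\theta(\mu_i)\,q_i^\top r_\ell .$$
Solving this recursion, we obtain
$$p_i^\top D_\ell-h_0(\mu_i)q_i^\top r_\ell=\rho^\ell v_i^\top e_\ell=\sum_{s=1}^\ell h_s(\mu_i)q_i^\top r_{\ell-s}.$$
The $p_i$ span $\mathcal U$, so the first part of Equation (5) follows. The second follows from $\|e_\ell\|_F^2=\delta_\ell^2+\rho^{-2\ell}\|D_\ell\|_F^2$ and $\rho^{-K}\le3$. ∎

**Lemma 3.** *Let $B(z)=\sum_{s\ge0}B_sz^s$, which converges absolutely for $|z|\le1$.*

(i) *On the unit circle, $\|B(z)\|_2\le6\sqrt m$, and the mean of $\|B(z)\|_2^2$ is at most $C$.*

(ii) *For all $Y_1,\dots,Y_K\in\mathbb R^{n\times d}$, $\ \big\|\sum_{s=1}^KB_sY_s\big\|_F^2\le72m\sum_{s=1}^K\|Y_s\|_F^2/s$.*

*Proof.* Fix $c$ with $\|p\|=1$. By Lemma 1(ii), $\|c\|\le1$.

*Part (i).* By continuity we may assume $z\ne\pm1$. Then $\omega=(1-z)/(1+z)$ is nonzero and purely imaginary. Since $z/(1-az)=(1-\omega)(1+\mu)/(2(\mu+\omega))$,
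$$\sum_{s\ge0}h_sz^s=\frac{\sigma-1}{1+\mu}+\frac{(\mu+\sigma)(1-\omega)}{(1+\mu)(\mu+\omega)}=\frac{\sigma-\omega}{\mu+\omega}.$$
Let $\beta(\mu)=\omega/(\mu+\omega)$. The identity $(1-\beta)b_j=\frac{t_j}{t_j-\omega}(b_j-\beta)$ gives
$$\frac{\sigma-\omega}{\mu+\omega}=1-2\beta+\sum_j\alpha_j\frac{t_j}{t_j-\omega}(b_j-\beta).$$
Here $|t_j/(t_j-\omega)|\le1$. Using $\sum_j\alpha_j\le1$, the Cauchy–Schwarz inequality and Lemma 1(ii),
$$\|B(z)^\top p\|\le\|q[1]\|+\sum_j\alpha_j\|q[b_j]\|+3\|q[\beta]\|\le\sqrt2+3\|q[\beta]\|.\tag{7}$$

We now choose one scale $j$. If $|\omega|\in[t_{-J},t_J]$, let $t_j$ be within a factor $2$ of $|\omega|$. Otherwise, let $t_j$ be the nearer endpoint of that interval. For $\mu\in[t_{-J},t_J]$,
$$\frac{|\beta(\mu)-b_j(\mu)|^2}{g_j(\mu)^2}=\frac{\mu(|\omega|^2+t_j^2)}{t_j(|\omega|^2+\mu^2)}=\frac{\psi(t_j/|\omega|)}{\psi(\mu/|\omega|)}\le\frac54 .$$
Indeed, in the first case $\psi(t_j/|\omega|)\le5/2$, while $\psi\ge2$ everywhere. In the second case $t_j$ lies between $\mu$ and $|\omega|$, so the ratio is at most $1$. Lemma 1(ii)–(iv) and the Cauchy–Schwarz inequality now give
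$$\|q[\beta]\|\le\|q[b_j]\|+\|q[\beta-b_j]\|\le\alpha_j^{-1/2}\Big(\alpha_j^{1/2}\|q[b_j]\|+\sqrt{5/4}\,\|c\|\Big)\le\tfrac32\alpha_j^{-1/2}.$$
By Equation (7), $\|B(z)\|_2\le6\alpha_j^{-1/2}\le6\sqrt m$.

The same choice of $j$ satisfies $\alpha_j^{-1}\le6\cdot2^{|j|}\le6\sqrt{2\max\{|\omega|,1/|\omega|\}}$. Since $|\omega|=|\tan(\frac12\arg z)|$, this bound is integrable over the circle, which proves the claim on the mean.

*Part (ii).* Let $\nu=\min\{\mu,1/\mu\}$, and let $\nu_i$ be its value at $\mu_i$. Then
$$|a|=\frac{1-\nu}{1+\nu}\le\exp(-2\nu),\qquad0<\theta\le\frac{6\nu}{(1+\nu)^2}.$$
For $1\le s\le K$, choose $t_j$ within a factor $2$ of $1/s$. Since $g_j(\mu)^{-2}=2+\psi(\mu/t_j)$, the quantity $2(1+\nu s)^2/(\nu s)$ bounds $g_j(\mu)^{-2}$ when $\mu\le1$, and bounds $g_{-j}(\mu)^{-2}$ when $\mu>1$. Split $h_s$ into its parts on $\mu\le1$ and $\mu>1$, and apply Lemma 1(iii) at scales $j$ and $-j$, respectively. This gives
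$$s\|B_s^\top p\|^2\le4m\sum_i|c_i|^2\,h_s(\mu_i)^2\frac{(1+\nu_is)^2}{\nu_i}.$$
From $1+\nu s\le(1+\nu)\exp(\nu(s-1))$ we obtain
$$\sum_{s\ge1}h_s^2\frac{(1+\nu s)^2}\nu\le\frac{36\nu}{(1+\nu)^2}\sum_{s\ge1}\exp(-2\nu(s-1))\le\frac{36\nu}{(1+\nu)^2}\cdot\frac{1+2\nu}{2\nu}\le18 .$$
Hence $\sum_{s=1}^Ks\|B_s^\top p\|^2\le72m$. For vectors $x_s$, the Cauchy–Schwarz inequality then gives $|p^\top\sum_sB_sx_s|^2\le72m\sum_s\|x_s\|^2/s$. Maximizing over unit $p\in\mathcal U$ proves the claim for one column, and summing over columns proves it in general. ∎

### B.3 Variation of the residuals over hops

**Lemma 4.** *Let $T$ be any symmetric matrix with $\|T\|_2\le1$, let $\|X\|_F\le1$, and let $r_j=\Pi^\perp T^jX$. Let $\ell\ge1$ and $\eta\in(0,1]$, and suppose that $\|r_j\|_F\le\eta$ for $0\le j\le\ell$. Then, with $\Lambda=\Lambda(\eta)$,*
$$\|r_\ell-r_{\ell-s}\|_F\le16\Lambda^2\eta\,s/\ell\qquad\text{for every even }s\in[0,\ell].$$

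*Proof.* The left side is at most $2\eta$ and vanishes at $s=0$. We may therefore assume $\ell>16\Lambda^2$ and $s\le\ell/2$. With $E_\lambda$ the spectral projectors of $T$, define the entire function
$$F(\zeta)=\Pi^\perp\sum_{\lambda\ne0}\operatorname{sgn}(\lambda)^\ell\,|\lambda|^{\ell(1-\zeta)}E_\lambda X .$$
It satisfies $\|F(\zeta)\|_F\le1$ for $|\zeta|\le1$, and $F(s/\ell)=r_{\ell-s}$ for every even $s\in[0,\ell/2]$. By Cauchy's estimate, its Taylor coefficients at $0$ have norm at most $1$. On $[0,\frac12]$, its Taylor polynomial $\Phi$ of degree $\Lambda$ thus satisfies
$$\|F-\Phi\|_F\le2^{-\Lambda}\le\eta/2,\qquad\|F'-\Phi'\|_F\le(\Lambda+2)2^{1-\Lambda}\le(\Lambda+2)\eta .$$
Let $\Phi_*=\max_{[0,1/2]}\|\Phi\|_F$. Markov's inequality, applied to the inner product of $\Phi$ with each unit matrix, gives $\|\Phi'\|_F\le4\Lambda^2\Phi_*$ on this interval. Every point of the interval is within $2/\ell$ of a grid point $s/\ell\le\frac12$ with $s$ even, and $\|\Phi\|_F\le3\eta/2$ at these points. Hence
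$$\Phi_*\le\frac{3\eta}2+\frac{8\Lambda^2}\ell\Phi_*\le\frac{3\eta}2+\frac{\Phi_*}2,$$
so $\Phi_*\le3\eta$. It follows that $\|F'\|_F\le(12\Lambda^2+\Lambda+2)\eta\le16\Lambda^2\eta$ on $[0,\frac12]$. Integrating from $0$ to $s/\ell$ completes the proof. ∎

### B.4 Upper bounds

*Proof of Theorem 1.* Lemma 2 gives the algebraic properties, and Proposition 1 gives the lower bounds. We use Equation (5) and $\|r_\ell\|_F\le\delta_\ell$ throughout, and begin with the two shorter parts.

*Part (ii).* The matrices $D_0,\dots,D_K$ are the first $K+1$ coefficients of $B(z)\sum_{\ell=0}^Kr_\ell z^\ell$. Parseval's identity and Lemma 3(i) give $\sum_{\ell=0}^K\|D_\ell\|_F^2\le36m\,\mathcal E(\pi)$. Therefore $(\mathcal F^\star)^2\le(1+324m)\,\mathcal E(\pi)$.

*Part (iii).* For every unit $p\in\mathcal U$, Parseval's identity and the bound on the mean in Lemma 3(i) give $\sum_s\|B_s^\top p\|^2\le C$. The Cauchy–Schwarz inequality, applied to each column of $D_\ell$, yields $\|D_\ell\|_F^2\le C\,\mathcal E(\pi)$. Thus $\|e_\ell\|_F^2\le C\,\mathcal E(\pi)$ for all $\ell\le K$.

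*Part (i).* We prove a slightly more general statement. If $\|X\|_F\le1$, $\eta\in(0,1]$ and $\delta_0,\dots,\delta_K\le\eta$, then
$$\|e_\ell\|_F^2\le Cm\log\big(2\min\{K,\Lambda\}\big)\,\eta^2\qquad(0\le\ell\le K),\tag{8}$$
where $\Lambda=\Lambda(\eta)$. The matrix $B_0$ is the mean of $B(z)$ on the circle, so $\|D_0\|_F\le6\sqrt m\,\eta$. This settles $\ell=0$. For $\ell\ge1$, let
$$N=\max\Big\{1,\Big\lfloor\frac\ell{16\Lambda^2}\Big\rfloor\Big\},\qquad\phi_s=\max\{1-s/N,0\}.$$
Then $1\le\ell/N\le\min\{K,32\Lambda^2\}$. Let $\bar r_s=r_\ell$ for even $s$ and $\bar r_s=r_{\ell-1}$ for odd $s$, and put $Y_s=r_{\ell-s}-\phi_s\bar r_s$. Since $Y_0=0$,
$$D_\ell=\sum_{s=0}^{N-1}\phi_sB_s\bar r_s+\sum_{s=1}^\ell B_sY_s.\tag{9}$$

The polynomial $\sum_s\phi_sB_sz^s$ is the convolution of $B$ with the Fejér kernel, so its norm on the circle is at most $6\sqrt m$. The half-sum and half-difference of its values at $z=\pm1$ are the sums of $\phi_sB_s$ over even and odd $s$. Each therefore has norm at most $6\sqrt m$, and the first term of Equation (9) has norm at most $12\sqrt m\,\eta$.

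For $s\ge N$, we have $\|Y_s\|_F\le\eta$. For $1\le s<N$, we have $N\ge2$ and hence $16\Lambda^2/\ell\le1/N$. Apply Lemma 4 at hop $\ell$ if $s$ is even. If $s$ is odd, apply it at hop $\ell-1$ and use $(s-1)/(\ell-1)\le s/\ell$. In both cases $\|r_{\ell-s}-\bar r_s\|_F\le\eta s/N$, so $\|Y_s\|_F\le2\eta s/N$. Thus
$$\sum_{s=1}^\ell\frac{\|Y_s\|_F^2}s\le\eta^2\Big(\sum_{s=1}^{N-1}\frac{4s}{N^2}+\sum_{s=N}^\ell\frac1s\Big)\le\eta^2\big(3+\log(\ell/N)\big).$$
By Lemma 3(ii),
$$\|D_\ell\|_F\le\eta\sqrt m\,\Big(12+\sqrt{72\big(3+\log\min\{K,32\Lambda^2\}\big)}\Big),$$
which proves Equation (8). Equation (2) follows by taking $\eta=\Delta$, or by letting $\eta\to0$ if $\Delta=0$.

For the model $(S_\pi,R)$, let $X'=\Pi X$. Then $R_\pi X'=R_\pi PRX=RX$ and $\|S^\ell(X-X')\|_F\le\delta_0\le\Delta$. The residuals of $X'$ are therefore at most $\min\{1,2\Delta\}$. Apply Equation (8) to $X'$, and use the triangle inequality and the fact that $\Lambda$ is nonincreasing. ∎

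*Proof of Proposition 2.* The first inequality holds because $\mathcal H$ is a weighted average of the $\delta_\ell^2$. For the second, choose $\ell$ with $\delta_\ell=\Delta$, and let $\Lambda=\Lambda(\Delta)$. The case $\ell=0$ is immediate. Otherwise, Lemma 4 with $T=S$ and $\eta=\Delta$ gives $\delta_{\ell-s}\ge\Delta/2$ for all even $s\in[0,\ell/(32\Lambda^2)]$. The number of such $s$ is $\lfloor\ell/(64\Lambda^2)\rfloor+1\ge(\ell+1)/(64\Lambda^2)$. Each contributes at least $\Delta^2/(4(\ell+1))$ to $\gamma_K\mathcal H(\pi)$. ∎

*Proof of Corollary 1.* By Proposition 1, $\min\Delta\le\mathrm{OPT}_{\mathcal E}$ and $\min\mathcal E\le\mathrm{OPT}_{\mathcal F}^2$, where the minima are over coarsenings into $k$ supernodes. Parts (i) and (ii) then follow from the corresponding parts of Theorem 1.

For part (iii), we have $\mathcal H(\pi)\le\tau\min\Delta^2\le\tau\eta^2$. If $\Delta(\pi)\le\eta$, Equation (8) gives the claim. Otherwise $\Lambda(\Delta(\pi))\le\Lambda(\eta)$, and Proposition 2 gives $\Delta(\pi)\le16\sqrt{\tau\gamma_K}\,\Lambda(\eta)\,\eta$. Substitute this into Equation (2) and use $\gamma_K\le C\log(2K)$. ∎

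### B.5 Lower bounds

*Proof of Theorem 2.* All examples have $d=1$.

*Part (i).* Let $N=K+2$. The graph consists of two disjoint $N$-cliques and two isolated nodes. Thus $n=2N+2$, and the GCN operator averages over each component. Let $X$ equal $n^{-1/2}$ on one clique and one isolated node, and $-n^{-1/2}$ elsewhere, so that $SX=X$. Starting from the partition by sign, obtain $\pi_1$ by exchanging two nodes from different cliques, and $\pi_2$ by exchanging the isolated nodes.

For either partition, let $y$ be the unit vector with values $\pm n^{-1/2}$ on the two supernodes, signed to agree with $X$ at the nodes that were not moved. Then $\mathcal U=\operatorname{span}\{\mathbf 1,y\}$, and $X$, $y$ and $Sy$ are orthogonal to $\mathbf 1$. Hence $\Pi X=c_0y$ and $\Pi Sy=\chi y$, where $c_0=(N-1)/(N+1)\ge\frac12$ and $\chi=y^\top Sy$. For every $\ell$, the averaged model has
$$\delta_\ell^2=\delta^2:=1-c_0^2\le4/K,\qquad\|e_\ell\|^2=\delta^2+c_0^2(1-\chi^\ell)^2 .$$
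For $\pi_2$, we have $\chi=1$ and so $\mathcal E^\star=\delta$. For $\pi_1$,
$$0\le\chi=\frac{(N-2)^2+N}{N(N+1)}=1-\frac{4c_0}N\le1-\frac2N .$$
Every $\ell\ge K/2$ then satisfies $\|e_\ell\|^2\ge\frac14(1-\exp(-1/3))^2\ge1/50\ge K\delta^2/200$. At least $(K+1)/2$ of the hops $0,\dots,K$ are of this kind, which proves both inequalities.

*Part (ii).* For $1\le j\le M$, let $N_j=4^j$ and $\lambda_j=1-1/N_j$. Take the orthonormal polynomials, with positive leading coefficients, of the uniform probability measure on $\{\lambda_1,\dots,\lambda_M\}$. Let $S_0$ be the matrix of multiplication by the variable in this basis. It is symmetric, tridiagonal and entrywise nonnegative. Its eigenvalues are the $\lambda_j$, and each unit eigenvector has first coordinate $\pm M^{-1/2}$.

Let $S=S_0\oplus S_0$, so that $n=2M$, and let $\pi$ merge only the first nodes of the two copies. Then $k=n-1$ and $\Pi^\perp=yy^\top$ for a unit vector $y$. The eigenvectors supported on single copies form an orthonormal basis $x_1,\dots,x_n$ with $(y^\top x_u)^2=1/n$. Write $\lambda_{j(u)}$ for the eigenvalue of $x_u$; each value of $j$ occurs twice. Fix a coarse model $(S',R')$.

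For $\mathcal F^\star$, choose a unit vector $X=\sum_uc_ux_u\in\ker R'$, and let $\Sigma=\sum_uc_u^2N_{j(u)}>0$. All coarse outputs vanish. Since $\lambda_j^{2\ell}\ge\exp(-2)\ge1/8$ for $0\le\ell<N_j$, we have $(\mathcal F^\star)^2\ge\Sigma/8$. On the other hand,
$$\sum_{\ell\ge0}(\lambda_i\lambda_j)^\ell\le\min\{N_i,N_j\}=2^{-|i-j|}\sqrt{N_iN_j}.$$
The symmetric matrix $(2^{-|j(u)-j(u')|})_{u,u'}$ has row sums at most $6$, and hence norm at most $6$. It follows that
$$\mathcal E(\pi)=\sum_{\ell=0}^K(y^\top S^\ell X)^2\le\frac{6\Sigma}n\le\frac{24}M(\mathcal F^\star)^2 .$$

For $\mathcal E^\star$, suppose that $\mathcal E^\star\le1/100$ for each of the features $X=x_u$. Consider the polynomials
$$f_j(t)=\frac{(1-t^{N_j})^2}{N_j(1-t)},\qquad\text{for which}\quad f_j(\lambda_j)^2\ge(1-\exp(-1))^4>0.15 .$$
For $i\le j$,
$$f_i(t)f_j(t)=\frac{N_i}{N_j}\Big(\frac1{N_i}\sum_{s=0}^{N_i-1}t^s\Big)^2(1-t^{N_j})^2 .$$
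This product has degree less than $4N_M\le K$, and the absolute values of its coefficients sum to at most $4\cdot4^{-|i-j|}$. Define the $n\times n$ matrix
$$\Omega_{uu'}=\big(x_u^\top Pf_{j(u)}(S')\big)\big(f_{j(u')}(S')R'x_{u'}\big).$$
It factors through $\mathbb R^k$, so it is singular. By the assumed error bound for $X=x_{u'}$,
$$\big|\Omega_{uu'}-\mathbf 1\{u=u'\}\,f_{j(u)}(\lambda_{j(u)})^2\big|\le\frac4{100}\,4^{-|j(u)-j(u')|}.$$
In each row these deviations sum to at most $\frac4{100}\cdot2\cdot\frac53<0.15$. Hence $\Omega$ is strictly diagonally dominant and therefore invertible, a contradiction. Some $x_u$ thus has $\mathcal E^\star>1/100$. For these features $\Delta(\pi)^2=1/(2M)$, which gives the claim.

*Part (iii).* Let $S$ be the cyclic shift on $K+1$ nodes, let $\pi$ merge two consecutive nodes, and let $X$ be a unit vector in $\ker R'$. Then $\|e_\ell\|=1$ for every $\ell$, so $(\mathcal F^\star)^2=K+1$. With cyclic indices, $\mathcal E(\pi)=\frac12\sum_i(X_i-X_{i+1})^2\le2$. ∎
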